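# Certifying Quantizability from the Hessian Provably Gets Harder with Scale

Claude

*Autonomous unpublished manuscript*

## Abstract

How many Hessian-vector products does it take to tell that a large model is quantizable? Finzi et al. (2025) bound the bits per parameter of a language model through $\operatorname{Tr}(H^{1/2})$, where $H$ is the $N\times N$ Hessian, and estimate this trace by Lanczos quadrature. We determine how far their estimation guarantee can be improved. Up to logarithmic factors, approximating $\operatorname{Tr}(H^{1/2})$ within a factor $\alpha$ takes exactly $\sqrt{N/(\alpha^2-1)}$ products, over the whole range in which this number lies between $1$ and $N$. The lower bound holds for every adaptive randomized algorithm, even in exact arithmetic. It follows from a masking theorem: $O(m\log N)$ large eigenvalues can hide a lower spectrum of dimension nearly $N$ from $m$ products, apart from its first $O(\log N)$ moments. With a fixed budget, the worst-case uncertainty in the bitrate bound therefore grows by about half a bit each time the model doubles.

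## 1 Introduction

Compression bounds connect the generalization of a language model to the number of bits needed to store it. On the compute-optimal frontier the number of parameters per token is constant, so the complexity term shrinks only if larger models need fewer bits per parameter.

Finzi et al. (2025) support such a decrease with an argument from the Hessian. The bitrate of an idealized quantizer is controlled by $\operatorname{Tr}(H^{1/2})$, which can be estimated from Hessian-vector products. Their guarantee for this estimate depends on the condition number, and they regard it as too pessimistic. In their experiments the estimate settles after few iterations, and they give a self-averaging argument under which its variance falls with $N$. This raises the hope of a guarantee whose cost depends on neither conditioning nor model size.

We show that no such guarantee exists, and we find the best one that is independent of conditioning. For relative error $\epsilon$, the optimal cost is $\widetilde\Theta(\sqrt{N/\epsilon})$. For a large approximation factor $\alpha$, it is $\widetilde\Theta(\sqrt N/\alpha)$.

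Algorithms using $\sqrt N\,\mathrm{poly}(\log N,1/\epsilon)$ products were already known (Musco et al., 2018; Bhattacharjee et al., 2025). We know of no earlier matching lower bound, even at constant accuracy. Ours rests on an exact likelihood ratio for a Wishart matrix with one planted eigenvalue, valid under arbitrary adaptive queries.

## 2 Background

### 2.1 Bitrates from the Hessian

Let $H\succeq0$ and write $T(H)=\operatorname{Tr}(H^{1/2})$. Building on QuIP (Chee et al., 2023), Finzi et al. (2025, Appendix B) bound the bits per parameter needed for a quantization gap $Q$ by

$$
\log_2\frac{T(H)}{\sqrt{NQ}}+\text{terms that do not depend on }H. \tag{1}
$$

Overestimating $T(H)$ by a factor $\alpha$ thus costs $\log_2\alpha$ bits per parameter. Their Theorem B.1, derived from Ubaru et al. (2017), reaches relative error $\epsilon$ with $\widetilde O(\sqrt\kappa/\epsilon^2)$ products when $H$ has condition number $\kappa$.

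### 2.2 The Query Model

An algorithm chooses vectors $v_1,v_2,\dots$ and receives $Hv_1,Hv_2,\dots$ exactly. It may use randomness, earlier answers and unlimited computation.

For $\alpha>1$, let $m^*(N,\alpha)$ be the least number of products with which an algorithm can output

$$
\widehat T\in[T(H),\,\alpha T(H)]
$$

with probability at least $2/3$, for every $N\times N$ matrix $H\succeq0$. Set

$$
q=q(N,\alpha)=\sqrt{\frac{N}{\alpha^2-1}}.
$$

Throughout, $N\ge2$. The letters $c,C$ denote positive absolute constants that may change between uses.

## 3 Lower Bound

We build the hard instances from two parts. A small random block, the *mask*, holds the large eigenvalues. The many remaining eigenvalues are tiny, but their square roots add up to a substantial part of $T(H)$. We first hide one of these eigenvalues, then all of them, and finally choose two lower spectra that give different values of $T(H)$.

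### 3.1 Hiding a Single Eigenvalue

Let $W_r=X^\top X$, where $X$ is an $(r+1)\times r$ standard Gaussian matrix. Let $P_\lambda$ be the law of $O(W_r\oplus\lambda)O^\top$, with $O$ an independent Haar orthogonal matrix.

**Lemma 3.1.** *Let $m\ge1$ and $K\ge C$ be integers, and let $r=Km$. For every deterministic test using $m$ adaptive products, there is a polynomial $p$ of degree at most $K$ such that*

$$
\big|P_\lambda(\text{accept})-p(\lambda)\big|\le Ce^{-cK}
\qquad\text{for all }0\le\lambda\le\frac{r}{100m^2}.
$$

The proof is in Appendix A.1. The degree is $r/m$, however large $m$ is. A mask only slightly larger than the query budget therefore restricts the test to the first few powers of $\lambda$.

### 3.2 Extending to the Whole Lower Spectrum

For a distribution $\nu$ on $[0,1]$, define the $N\times N$ matrix

$$
H_\nu=O\left(\frac{W_r}{r}\oplus\frac{\operatorname{diag}(x_1,\dots,x_{N-r})}{100m^2}\right)O^\top, \tag{2}
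$$

where the $x_i$ are i.i.d. from $\nu$, $O$ is Haar, and all components are independent.

**Theorem 3.2 (Masking).** *Let $K=\lceil C\log N\rceil$ for a sufficiently large $C$, and let $r=Km<N$. If $\nu_0$ and $\nu_1$ have the same first $K$ moments, then the acceptance probabilities of any $m$-product test on $H_{\nu_0}$ and $H_{\nu_1}$ differ by at most $0.01$.*

Appendix A.2 proves this by replacing one eigenvalue at a time.

### 3.3 Two Spectra with the Same Moments

**Lemma 3.3.** *For every integer $K\ge1$ and $0<z\le1/5$, there are distributions $\nu_0,\nu_1$ on $[0,1]$ with the same first $K$ moments such that:*

1. *$\nu_1$ gives mass at least $3/4$ to $(z/2K)^2$;*
2. *$\nu_0$ is supported on the points $(j/2K)^2$, $0\le j\le2K$, with mass at most $6z^2/j^3$ at each $j\ge1$.*

The construction is in Appendix A.3. The mean of $\sqrt x$ is at least of order $z/K$ under $\nu_1$, and at most $5z^2/K$ under $\nu_0$.

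### 3.4 Lower Bound for the Trace of the Square Root

These three components give our main result.

**Theorem 3.4.** *If $1\le q\le N$, then*

$$
m^*(N,\alpha)\ \ge\ \frac{c}{\log N}\sqrt{\frac{N}{\alpha^2-1}}.
$$

The proof is in Appendix A.4. The formula can be read off from the two instances, which satisfy

$$
T(H_{\nu_1})=\underbrace{\mu\pm O(1)}_{\text{Mask}}+\underbrace{\Omega(zN/r)}_{\text{Lower spectrum}},
\qquad
T(H_{\nu_0})=\underbrace{\mu\pm O(1)}_{\text{Mask}}+\underbrace{O(z^2N/r)}_{\text{Lower spectrum}},
$$

with $\mu\le2r$. Separating the lower spectra by a factor $\alpha$ requires $z$ of order $1/\alpha$. The mask preserves this separation as long as $(\alpha-1)r$ is small compared with $N/(\alpha r)$, which allows $r$ of order $q$.

## 4 A Matching Estimator

**Theorem 4.1.** *If $1\le q\le N$, then*

$$
m^*(N,\alpha)\ \le\ C\log^3 N\,\sqrt{\frac{N}{\alpha^2-1}}.
$$

The estimator, analyzed in Appendix A.5, first forms a Nyström approximation of rank $O(q)$. It writes the remaining part of $T(H)$ as an integral of resolvents and uses the approximation as a preconditioner. Small shifts are expensive but contribute little variance, so they receive few probes. Large shifts are cheap and receive many.

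## 5 Implications for Quantizability

### 5.1 Bits of Uncertainty

By Theorems 3.4 and 4.1, evaluating (1) with at most $\delta$ excess bits per parameter takes

$$
\widetilde\Theta\left(\sqrt{\frac{N}{4^\delta-1}}\right)
$$

products, in the range of those theorems. With $m\le cN/\log N$ products, the worst-case excess is at least

$$
\frac12\log_2\left(1+\frac{cN}{m^2\log^2N}\right).
$$

For orientation, one bit of accuracy corresponds to $q\approx5\times10^3$ at 70 million parameters and $q\approx6\times10^4$ at 12 billion. These figures omit constants and logarithms.

Self-averaging does not remove the obstruction. It reduces the noise of a probe, whereas our two instances produce almost the same distribution of observations.

### 5.2 Conditioning and Other Spectral Measures

The $\sqrt\kappa$ factor in Finzi et al.'s Theorem B.1 is necessary up to $\kappa\approx N$, beyond which Theorem 4.1 removes it.

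**Corollary 5.1.** *If $H$ is promised to have condition number at most $\kappa$, a factor-2 approximation of $T(H)$ still needs $\Omega(\min\{\sqrt\kappa,\sqrt N\}/\log N)$ products.*

The same instances handle other fractional powers.

**Corollary 5.2.** *For fixed $0<p<1$, a factor-2 approximation of $\operatorname{Tr}(H^p)$ needs $\Omega_p(N^{1/(1+2p)}/\log N)$ products.*

One might instead try to estimate the optimal bitrate directly. Let $\mathcal B(H)$ be Shannon's rate-distortion function, in bits per parameter, for weights $w\sim\mathcal N(0,I_N)$ under the constraint $\mathbb E(w-\hat w)^\top H(w-\hat w)\le1$. Estimating it costs almost as much as reading the whole Hessian.

**Corollary 5.3.** *For fixed $0<\eta<b$, distinguishing $\mathcal B(H)\le\eta$ from $\mathcal B(H)\ge b$ needs $\Omega_{\eta,b}(N/\log^2N)$ products.*

The corollaries are proved in Appendix A.6.

## 6 Additional Related Work

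**Matrix-Vector Lower Bounds.** Braverman et al. (2020) used the fact that the unexplored Schur complement of a Wishart matrix remains Wishart under adaptive queries. This is the case $\lambda=0$ of our Lemma A.2.

Chewi et al. (2023) reduced adaptive algorithms to block Krylov methods. That reduction grants an $m$-product algorithm about $m^2$ products, which is enough to recover a mask of our size. Dereziński et al. (2026) prove lower bounds for the trace of the inverse, and note that their argument needs a dimension of roughly the sixth power of the query count. Theorem 3.4 needs only about the square. Musco et al. (2026) give related lower bounds for spectral density estimation of large matrices.

Priors with matching moments are a standard tool for nonsmooth functionals (Lepski et al., 1999; Cai and Low, 2011). The replacement argument is Lindeberg's.

**Spectral Sum Estimation.** The $\sqrt N$ upper bounds of Musco et al. (2018) and Bhattacharjee et al. (2025) remove the large singular values before treating the rest. Our estimator follows this plan. It uses Nyström preconditioning (Frangella et al., 2023), a low-rank control variate as in Hutch++ (Meyer et al., 2021), and multilevel sampling (Hallman and Troester, 2022). What it adds is the optimal dependence on $\alpha$.

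## 7 Discussion

We have determined, up to logarithms, the cost of evaluating the Hessian-based bitrate bound at every nontrivial accuracy. The condition number can be removed from the guarantee, and the price of removing it is $\sqrt N$.

Several limitations remain. The two bounds differ by $O(\log^4N)$, and we have not optimized constants. The upper bound counts products in exact arithmetic and ignores the memory used by the sketch. The lower bound is worst-case, so it does not show that the estimates reported for Pythia are wrong. Nor does it affect generalization bounds obtained by running an actual quantizer.

It does show that a short Lanczos run cannot, by itself, establish that quantizability improves with scale. Such a conclusion needs either a growing budget or a structural assumption on the Hessian. Finding a checkable assumption of this kind for transformers is a natural next problem.

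## Appendix A: Proofs

### A.1 Hiding a Single Eigenvalue

The proof of Lemma 3.1 uses a change of variables, an exact likelihood ratio and a tail bound.

Let $\operatorname{Sym}(u^\perp)$ be the space of symmetric matrices that annihilate $u$. Define a rotation-invariant measure $\Lambda_n$ on singular symmetric $n\times n$ matrices by

$$
\int f\,d\Lambda_n=\mathbb E_u\int_{\operatorname{Sym}(u^\perp)}f(Y)\,dY,
$$

where $u$ is uniform on the unit sphere and $dY$ is Lebesgue measure.

**Lemma A.1.** *For $n\ge2$, write*

$$
Y=\begin{pmatrix}a&g^\top\\ g&Y'+gg^\top/a\end{pmatrix}.
$$

*Then $\Lambda_n(dY)=c_n|a|^{-1}\,da\,dg\,\Lambda_{n-1}(dY')$ for a constant $c_n$.*

*Proof.* Write $u=(x,w)/\sqrt{1+x^2}$, with $w$ a unit vector in $\mathbb R^{n-1}$. Then $w$ is uniform, and $x$ is independent of $w$ with density proportional to $(1+x^2)^{-n/2}$. Fix $w$.

Let $Z$ be the compression of $Y$ to the hyperplane $(0,w)^\perp$. The map $Y\mapsto Z$ is a congruence by the orthogonal projection from $u^\perp$ to this hyperplane, whose determinant has absolute value $(1+x^2)^{-1/2}$. On symmetric matrices of size $n-1$, a congruence has Jacobian $|\det|^{n}$. Hence $dY=(1+x^2)^{n/2}dZ$. This cancels the density of $x$ and leaves a constant times $dx\,dZ$.

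The equation $Yu=0$ is equivalent to $g^\top w=-ax$ and $Y'w=0$. The entries of $Z$ are $a$, the component $g_\perp$ of $g$ orthogonal to $w$, and $Y'+g_\perp g_\perp^\top/a$. Passing from the last of these to $Y'$ is a translation. Passing from $x$ to $g^\top w$ contributes $|a|^{-1}$. Integrating over $w$ gives the claim. ∎

Fix a deterministic test. By Gram–Schmidt, we may assume that it makes exactly $m$ orthonormal queries. Let $y_j$ be the component of $Hv_j$ orthogonal to $v_1,\dots,v_{j-1}$; its other components are already known by symmetry. The transcript after $k$ queries is $y=(y_1,\dots,y_k)$. We write $dy$ for iterated Lebesgue measure on these successive subspaces.

Split the space into the span of the first $k$ queries and its complement, and write

$$
H=\begin{pmatrix}A&U^\top\\ U&UA^{-1}U^\top+S\end{pmatrix},
\qquad B=UA^{-1},
\qquad G_\lambda=I+B(I-\lambda A^{-1})^{-1}B^\top.
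$$

The transcript determines $A$, $U$, $B$ and $G_\lambda$. The Schur complement of $A-\lambda I$ in $H-\lambda I$ is

$$
Y_k=S-\lambda G_\lambda.
$$

Under $P_\lambda$, let $w$ be a unit null vector of $Y_k$, with a random sign. On the event $A\succ\lambda I$, set

$$
R=\lambda\,\frac{G_\lambda ww^\top G_\lambda}{w^\top G_\lambda w}\succeq0,
\qquad S_0=S-R.
$$

**Lemma A.2.** *Under $P_0$, given $y$, the matrix $S=S_0$ has the law of $XX^\top$, with $X$ standard Gaussian of size $(r+1-k)\times(r-k)$. On the event $A\succ\lambda I$, the law of $(y,w,S_0)$ under $P_\lambda$ has density*

$$
L(\lambda)=\frac{1}{\det(I-\lambda A^{-1})}\exp\left(\frac\lambda2-\frac\lambda2\cdot\frac{w^\top G_\lambda^2w}{w^\top G_\lambda w}\right) \tag{3}
$$

*with respect to its law under $P_0$.*

*Proof.* The density of $W_r$ is proportional to $e^{-\operatorname{Tr}W/2}$ on the positive definite cone. So under $P_\lambda$, the matrix $H-\lambda I$ has density proportional to $e^{(\lambda-\operatorname{Tr}H)/2}\,\mathbf 1\{H\succeq0\}$ with respect to $\Lambda_{r+1}$. The normalizing constant does not depend on $\lambda$.

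Apply Lemma A.1 once per query. At step $j$, fix the earlier answers and rotate $v_j$ to the first remaining coordinate. This is allowed because the remaining factor $\Lambda_{r+2-j}$ is rotation invariant. The column $Y_{j-1}v_j$ differs from $y_j$ by a translation determined by the earlier answers and $\lambda$. The pivots multiply to $\det(A-\lambda I)$. Therefore $(y,Y_k)$ has law

$$
\text{const}\cdot\frac{e^{(\lambda-\operatorname{Tr}H)/2}\,\mathbf 1\{H\succeq0\}}{|\det(A-\lambda I)|}\;dy\;\Lambda_{r+1-k}(dY_k).
$$

Assume $A\succ\lambda I$ and fix $y$ and $w$. Since $(\lambda G_\lambda-R)w=0$, the map $Y_k\mapsto S_0=Y_k+\lambda G_\lambda-R$ is a translation of $\operatorname{Sym}(w^\perp)$.

Moreover, $H\succeq0$ if and only if $S_0\succeq0$. For $\lambda=0$ this is immediate. For $\lambda>0$ it holds because $Sw=\lambda G_\lambda w$, so $S_0$ is the Schur complement of the positive pivot $w^\top Sw$ in $S$.

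Finally,

$$
\operatorname{Tr}H=\operatorname{Tr}A+\operatorname{Tr}(UA^{-1}U^\top)+\operatorname{Tr}R+\operatorname{Tr}S_0.
$$

Dividing the density for $\lambda$ by the density for $0$ gives (3).

At $\lambda=0$, the conditional law of $S_0$ is proportional to $e^{-\operatorname{Tr}S_0/2}\,\mathbf 1\{S_0\succeq0\}\,\Lambda_{r+1-k}$. This is the law of a Haar rotation of $W_{r-k}\oplus0$, which is the law of $XX^\top$. ∎

Since $G_\lambda\succeq I$ and $\det(I-\lambda A^{-1})\ge1-\lambda\operatorname{Tr}A^{-1}$, we have

$$
L(\lambda)\le2\qquad\text{whenever }0\le\lambda\operatorname{Tr}A^{-1}\le\tfrac12. \tag{4}
$$

We next show that the test is unlikely to make $\operatorname{Tr}A^{-1}$ large. After $k$ queries, let $t_k=\operatorname{Tr}A^{-1}$ and $\beta_k=\|B\|_F^2$, with $t_0=\beta_0=0$. Using the matrices just before query $k$, write

$$
Sv_k=s_k(v_k+\ell),\qquad \ell\perp v_k,\qquad h=B^\top v_k,\qquad B_\perp=(I-v_kv_k^\top)B.
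$$

Block inversion shows that the new $B$ is $[\,B_\perp-\ell h^\top,\ \ell\,]$, and that

$$
t_k=t_{k-1}+\frac{1+\|h\|^2}{s_k},
\qquad
\beta_k=\beta_{k-1}+1+\Delta_k, \tag{5}
$$

where

$$
\Delta_k=(1+\|h\|^2)(\|\ell\|^2-1)-2\ell^\top B_\perp h.
$$

Call a run *regular through $k$* if $s_j\ge r/4$ and $\beta_j\le3m$ for all $j\le k$, and *regular* if this holds for $k=m$. This is a property of the transcript. If a run is regular through $k-1$ and $s_k\ge r/4$, then (5) and $\|h\|^2\le\|B\|_F^2$ give

$$
t_k\le16m^2/r. \tag{6}
$$

**Lemma A.3.** *For $0\le\lambda\le r/(100m^2)$, we have $P_\lambda(\text{not regular})\le Ce^{-cK}$.*

*Proof.* First take $\lambda=0$, and let $f=r-k+1\ge r/2$. By Lemma A.2, conditionally on the past, $s_k\sim\chi_f^2$ and $\ell=\xi/\sqrt{s_k}$, where $\xi\sim\mathcal N(0,I_f)$ is independent of $s_k$. In particular, $P_0(s_k<r/4)\le e^{-cr}$.

Let $Z_k=\Delta_k/m$ if the run is regular through $k-1$ and $s_k\ge r/4$, and let $Z_k=0$ otherwise. In the first case, $1+\|h\|^2\le4m$ and $\|B_\perp h\|\le3m$.

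The term linear in $\ell$ has conditional mean zero. Also, $f/s_k-1$ is positive on the discarded event $s_k<r/4$. Hence

$$
\mathbb E[Z_k\mid\text{past}]\le4\,\mathbb E\left[\frac f{s_k}-1\right]=\frac8{f-2}\le\frac Cr.
$$

For a conditionally standard normal variable $\xi'$, we also have

$$
|Z_k|\le\frac{16}{r}\,\big|\|\xi\|^2-s_k\big|+\frac{12}{\sqrt r}\,|\xi'|.
$$

Gaussian and chi-squared tail bounds give $\Pr(|Z_k|>x\mid\text{past})\le Ce^{-cr\min(x,x^2)}$. Together with the bound on the mean, this yields

$$
\mathbb E[e^{\tau Z_k}\mid\text{past}]\le e^{C(\tau+\tau^2)/r}\qquad(0\le\tau\le cr).
$$

If the first failure is $\beta_k>3m$ with $s_k\ge r/4$, then (5) gives $\sum_{j\le k}Z_j>2$. By Ville's inequality, this happens for some $k\le m$ with probability at most $\exp(-2\tau+C(\tau+\tau^2)/K)$. Take $\tau$ to be a small constant times $K$, and add the $m$ possible pivot failures. This gives $P_0(\text{not regular})\le Ce^{-cK}$.

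For general $\lambda$, split according to the step $k$ and the type of the first failure.

- Suppose $s_k\ge r/4$ and $\beta_k>3m$. Then (6) and (4) apply at time $k$, so the probability is at most twice its value under $P_0$.
- Suppose $s_k<r/4$. Then $v_k^\top S_0v_k<r/4$ at time $k-1$, because $R\succeq0$. Applying (4) at time $k-1$ again bounds the probability by twice its value under $P_0$.

Summing over these events proves the lemma. ∎

**Proof of Lemma 3.1.** With $L$ evaluated after $m$ queries, define

$$
\Phi(\zeta)=\mathbb E_{P_0}\big[\mathbf 1\{\text{regular and accept}\}\,L(\zeta)\big].
$$

By Lemmas A.2 and A.3, $|\Phi(\lambda)-P_\lambda(\text{accept})|\le Ce^{-cK}$ on the stated interval.

Now let $\zeta$ be complex with $|\zeta|\le r/(32m^2)$. On a regular run, (6) gives $|\zeta|\operatorname{Tr}A^{-1}\le1/2$. So $|\det(I-\zeta A^{-1})|\ge1/2$, and each eigenvalue of $(I-\zeta A^{-1})^{-1}$ has modulus at most $2$ and real part at least $2/3$. This matrix has a real orthonormal eigenbasis, so

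$$
|w^\top G_\zeta w|\ge1+\tfrac23\|B^\top w\|^2.
$$

By Cauchy–Schwarz,

$$
|w^\top G_\zeta^2w|\le\big(1+2\|B\|\,\|B^\top w\|\big)^2\le(1+6\beta_m)\big(1+\tfrac23\|B^\top w\|^2\big).
$$

The ratio in (3) is therefore analytic in $\zeta$, with modulus at most $19m$. Hence $\Phi$ is analytic on the disc, and

$$
|\Phi(\zeta)|\le2e^{10m|\zeta|}\le2e^{K/3}.
$$

The stated interval lies within a fraction $0.32<1/e$ of the radius. By Cauchy's estimates, the degree-$K$ Taylor polynomial of $\Phi$ has error at most $2e^{K/3}\sum_{j>K}e^{-j}\le2e^{-2K/3}$ there. ∎

### A.2 Masking

**Proof of Theorem 3.2.** Change the law of the $x_i$ from $\nu_0$ to $\nu_1$, one index at a time. At index $i$, condition on the other $x_j$ and on the randomness of the test.

By Haar invariance, $r$ times the input has the law of $O(H'\oplus D)O^\top$. Here $H'\sim P_\lambda$ with $\lambda=rx_i/(100m^2)$, the diagonal matrix $D$ is fixed, and $O$ is an independent Haar matrix. Condition on $O$ as well. Each product with the input can then be simulated by one product with $H'$.

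By Lemma 3.1, the acceptance probability is within $Ce^{-cK}$ of a polynomial of degree at most $K$ in $x_i$. This polynomial has the same mean under $\nu_0$ and $\nu_1$. Summing over $i$, the total change is at most $2CNe^{-cK}\le0.01$. ∎

### A.3 Moment Matching

**Proof of Lemma 3.3.** Let $M=2K$, $x_j=(j/M)^2$ for $0\le j\le M$, and $x_*=(z/M)^2$. Let $\mathcal L_j$ be the value at $x_*$ of the $j$th Lagrange basis polynomial for these nodes. Direct calculation gives $\mathcal L_0=\prod_{i=1}^M(1-z^2/i^2)\in(0,1]$ and, for $j\ge1$,

$$
|\mathcal L_j|=\frac{2z^2\mathcal L_0}{j^2-z^2}\cdot\frac{M!^2}{(M-j)!\,(M+j)!}\le\frac{3z^2}{j^2}.
$$

The function

$$
g(x)=\frac{\sin\big((2K+1)\arcsin\sqrt x\big)}{(2K+1)\sqrt x}
$$

is a polynomial of degree $K$, with $g(0)=1$ and $|g(x_j)|\le1/j$ for $j\ge1$. At $x_*$ the argument of the sine is below $\pi/2$, so $g(x_*)\ge2/\pi>1/2$.

For any polynomial $p$ of degree at most $K$, interpolating $pg$ gives

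$$
p(x_*)=\sum_{j=0}^M\omega_jp(x_j),
\qquad\omega_j=\mathcal L_j\,\frac{g(x_j)}{g(x_*)}.
$$

Here $\omega_0>0$, and $|\omega_j|\le6z^2/j^3$ for $j\ge1$. Thus the measures

$$
\sum_j\omega_j^+\delta_{x_j}
\qquad\text{and}\qquad
\delta_{x_*}+\sum_j\omega_j^-\delta_{x_j}
$$

have equal moments of orders $0,\dots,K$. Their common mass lies between $1$ and $1+8z^2<4/3$. Normalizing them gives $\nu_0$ and $\nu_1$. ∎

### A.4 The Lower Bound

**Proof of Theorem 3.4.** At least one product is clearly necessary. Suppose that $m\ge1$ products suffice and that $r=Km\le c_0q$, where $K$ is as in Theorem 3.2 and $c_0$ is a small constant. Then $r\le N/10$, and $N\ge1/c_0$ is large. Use Lemma 3.3 with $z=1/(5000\alpha)$ in (2).

The mask contributes $\|X\|_*/\sqrt r$ to $T$, where $\|\cdot\|_*$ is the nuclear norm. This is a 1-Lipschitz function of $X$, with mean $\mu\le2r$. By the Gaussian Poincaré inequality and Chebyshev's inequality, it is within $10$ of $\mu$ with probability at least $0.99$.

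Under $\nu_1$, with probability at least $0.99$, at least $N/2$ eigenvalues equal $(z/20r)^2$. Under $\nu_0$, the lower spectrum contributes at most $z^2N/(2r)$ in expectation, and so at most $50z^2N/r$ with probability at least $0.99$. Each of the following therefore holds with probability at least $0.98$:

$$
T(H_{\nu_1})\ge T_1:=\mu-10+\frac{zN}{40r},
\qquad
T(H_{\nu_0})\le T_0:=\mu+10+\frac{51z^2N}{r}. \tag{7}
$$

The slack between $50$ and $51$ is used in Appendix A.6. Since $51\alpha z^2\le z/80$,

$$
T_1-\alpha T_0\ge\frac{zN}{80r}-2r(\alpha-1)-20\alpha.
$$

We have $\alpha(\alpha-1)r^2\le c_0^2N$. We also have $\alpha^2r\le2c_0N$, using $q\le N$ when $\alpha^2\le2$ and $q\le q^2\le2N/\alpha^2$ otherwise. So $T_1>\alpha T_0$ when $c_0$ is small enough.

The test $\widehat T\ge T_1$ then accepts $H_{\nu_1}$ with probability at least $2/3-0.02$, and accepts $H_{\nu_0}$ with probability at most $1/3+0.02$. This contradicts Theorem 3.2. Hence $m>c_0q/K$. ∎

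### A.5 The Estimator

**Proof of Theorem 4.1.** Let $k=\lceil C_1q\rceil$, where the constant $C_1$ is chosen last. If $2k>N$, read the whole matrix. Otherwise, let $\sigma_1\ge\sigma_2\ge\cdots$ be the eigenvalues of $H^{1/2}$, and write $T=T(H)$.

*Sketch.* Draw an $N\times2k$ standard Gaussian matrix $\Omega$, and form

$$
\widehat H=H\Omega(\Omega^\top H\Omega)^+\Omega^\top H=H^{1/2}\Pi H^{1/2},
$$

where $\Pi$ projects onto the range of $H^{1/2}\Omega$. Then $0\preceq\widehat H\preceq H$. Theorem 10.6 of Halko et al. (2011), with target rank and oversampling both equal to $k\ge2$, gives

$$
\mathbb E\|(I-\Pi)H^{1/2}\|\le C\Big(\sigma_{k+1}+\big(k^{-1}\textstyle\sum_{j>k}\sigma_j^2\big)^{1/2}\Big). \tag{8}
$$

The norm on the left equals $\|H-\widehat H\|^{1/2}$. With $O(\log N)$ further products and probability at least $0.99$, the power method finds $\theta$ satisfying

$$
\|H-\widehat H\|\le\theta^2\le4\|H-\widehat H\|.
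$$

By Markov's inequality, with overall probability at least $0.98$, $\theta$ is also at most a constant times the right side of (8). Condition on these events. If $\theta=0$, output $T(\widehat H)$.

*Truncation.* Set $s_0=\theta/k$ and

$$
D_s=s^2\big[(\widehat H+s^2I)^{-1}-(H+s^2I)^{-1}\big].
$$

We have

$$
\widehat H+s^2I\preceq H+s^2I\preceq(1+\theta^2/s^2)(\widehat H+s^2I), \tag{9}
$$

so $0\preceq D_s\preceq\frac{\theta^2}{\theta^2+s^2}I$. Define

$$
T'=T(\widehat H)+\frac2\pi\int_{s_0}^\infty\operatorname{Tr}D_s\,ds,
\qquad
F=\sum_i\min(\sigma_i,\sigma_i^2/s_0).
$$

The identity $\sqrt x=\frac2\pi\int_0^\infty\frac{x}{x+s^2}\,ds$ gives

$$
0\le T-T'\le Ns_0,
\qquad
T'\ge\frac2\pi\sum_i\sigma_i\arctan\frac{\sigma_i}{s_0}\ge\frac F2.
$$

Let $\rho=\max(s_0,F/k)$. Then $\sigma_{k+1}\le\rho$ and $\sum_{j>k}\sigma_j^2\le\rho F\le k\rho^2$, so $\theta\le C\rho$. Since $s_0=\theta/k$ and $k>C$, the maximum in $\rho$ must be $F/k$. Thus

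$$
\theta\le CT'/k,\qquad s_0\le CT'/k^2. \tag{10}
$$

Cauchy–Schwarz also gives $T\le F+\sqrt{Ns_0F}$. Use this bound when $N>k^2$, and use $T\le T'+Ns_0$ otherwise. In both cases, for large enough $C_1$,

$$
1\le(T/T')^2\le1+CN/k^2\le\gamma^2,
\qquad\gamma^2:=\frac{1+\alpha^2}{2}. \tag{11}
$$

*Sampling.* Let $a_j=2^js_0$, and let $J=O(\log N)$ be the first index with $a_J\ge N\theta$. The integral beyond $a_J$ is at most $N\theta^2/a_J\le\theta$. For $0\le j<J$, put

$$
M_j=\int_{a_j}^{2a_j}D_s\,ds,
\qquad\text{so that}\qquad
0\preceq M_j\preceq\min(a_j,\theta)\,I.
$$

Estimate $\operatorname{Tr}M_j$ by averaging $g^\top M_jg$ over $n_j=\min(2^j,k)$ independent Rademacher vectors $g$. The total variance is at most

$$
\sum_j\frac{2\|M_j\|\operatorname{Tr}M_j}{n_j}\le2s_0\sum_j\operatorname{Tr}M_j\le\frac{CT'^2}{k^2}.
$$

*Cost.* For every $x\ge0$, the function $s\mapsto x/(x+s^2)$ is analytic and bounded by $1$ on the sector $|\arg s|<\pi/4$. This sector contains a Bernstein ellipse of fixed shape around each interval $[a_j,2a_j]$. So Gauss–Legendre quadrature with $O(\log N)$ nodes evaluates $g^\top M_jg$ to within $a_j/N^2$.

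At each node, solve $(H+s^2I)x=g$ by conjugate gradients, preconditioned with the known matrix $\widehat H+s^2I$. By (9), $O((1+\theta/a_j)\log N)$ products give $g^\top D_sg$ to within $N^{-2}$. These numerical errors sum to $O(\theta)$. Since $n_j(1+\theta/a_j)\le2k$, the total cost is $O(k\log^3N)$ products.

*Output.* By (10) and Chebyshev's inequality, with overall probability at least $2/3$ we obtain $\widetilde T$ with $|\widetilde T/T'-1|\le\varepsilon:=C/k$. Output $\widehat T=\gamma\widetilde T/(1-\varepsilon)$. By (11),

$$
T\le\widehat T\le\gamma\,\frac{1+\varepsilon}{1-\varepsilon}\,T.
$$

Finally, $1\le q\le N$ gives

$$
\frac{\alpha^2}{\gamma^2}=1+\frac{1}{1+2q^2/N}\ge1+\frac1{3q}.
$$

So $\widehat T\le\alpha T$ when $C_1$ is large enough. ∎

### A.6 The Corollaries

Each proof applies Theorem 3.2 to the instances of Lemma 3.3, with $r=Km\le N/10$. As in Appendix A.4, the stated bounds on the instances fail with total probability below $0.05$.

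**Corollary 5.1.** Take $\alpha=2$ in Appendix A.4, and add $(z^2/r)^2I$ to both instances. A known shift does not help to distinguish them. It increases $T$ by at most $z^2N/r$, so (7) still holds. Since $\|W_r/r\|\le C$ with probability at least $0.99$, both condition numbers are at most $Cr^2$. The contradiction therefore applies whenever $r\le c\min(\sqrt\kappa,\sqrt N)$. ∎

**Corollary 5.2.** By Lemma 3.3 and the convergence of $\sum_jj^{2p-3}$,

$$
\operatorname{Tr}H_{\nu_1}^p\ge\frac N2\Big(\frac{z}{20r}\Big)^{2p},
\qquad
\operatorname{Tr}H_{\nu_0}^p\le Cr+C_pz^2Nr^{-2p}.
$$

Choose $z$ to be a small enough constant depending on $p$. The first quantity then exceeds twice the second whenever $r\le c_pN^{1/(1+2p)}$. ∎

**Corollary 5.3.** Take $z=1/N$, $\lambda_*=(20rN)^{-2}$ and $Q=N\lambda_*2^{-4b-1}$. Use the inputs $H_{\nu_i}/Q$.

Under $\nu_1$, at least $N/2$ eigenvalues of $H_{\nu_1}$ equal $\lambda_*$. By the Gaussian rate-distortion formula, those directions alone require at least

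$$
\frac N4\log_2\frac{N\lambda_*}{2Q}=bN
$$

bits.

Under $\nu_0$, all the lower eigenvalues vanish with probability at least $1-8/N$, and then $\operatorname{Tr}H_{\nu_0}\le Cr$ except on an event of probability $0.01$. Describing each of the $r$ mask directions with mean squared error $Q/\operatorname{Tr}H_{\nu_0}$ meets the distortion constraint. This takes $O(r(b+\log N))$ bits, which is at most $\eta N$ whenever $r\le c_{\eta,b}N/\log N$. Since $m=r/K$, the claim follows. ∎
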